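# Energy-Efficient Online Packet Scheduling at the Golden Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

A transmitter can raise its throughput by spending more energy, and it must decide online when that expense is justified. We study the multi-speed packet scheduling problem of Coté, Meyerson, Roytman, Shindler, and Tagiku. Indivisible unit packets arrive with values and deadlines, the energy used in a time step is a convex function of the number of packets sent, and the goal is to maximize value minus energy. They gave a deterministic 2-competitive algorithm, and recent work on matching with free disposal yields a randomized ratio of 5/3.

We give a deterministic algorithm with competitive ratio $\phi=(1+\sqrt5)/2\approx1.618$ for every convex, non-decreasing cost function $c$ with $c(0)=0$. No deterministic algorithm does better when $c(2)>2c(1)$, so this settles the deterministic ratio for every strictly convex cost of this kind. The upper bound extends to costs that vary with time in a known way. It also extends to decaying packet values, provided that newer packets lose value at least as quickly as older ones.

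The algorithm is stated for online matching with vertex locking. We prove the ratio $\phi$ for matching instances with a certain witness property, and then show that the scheduling instances have this property.

## 1 Introduction

Sending data quickly costs more energy per packet than sending it slowly. A scheduler therefore prefers to spread its packets over time, but every postponed packet occupies capacity that a future arrival might need. Coté *et al.* [5] modeled this tradeoff by giving each packet a value and a deadline, and charging a convex energy cost for the number of packets sent in each step. They showed that always following an optimum plan for the packets on hand is 2-competitive.

In this paper we lower the ratio to $\phi\approx1.618$, which is optimal for deterministic algorithms. To our knowledge, the best published guarantees for arbitrary convex costs are the deterministic ratio 2 and a randomized ratio of $5/3$ that follows from [9]. Our algorithm improves on both.

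The ratio $\phi$ was already known at a single speed, through an intricate analysis by Veselý *et al.* [19]. Energy costs introduce a further difficulty. At a single speed, a packet is never worth more later than it is now. With energy costs, sending one more packet now may earn an arbitrarily small fraction of what that packet would earn in a quieter step. Our proof does not use the theorem of [19], and it gives a short new proof that $\phi$ is attainable at a single speed.

We first work in the vertex-locking model of [5], where packets are matched to transmission slots. The algorithm tracks two quantities. The *marginal* of a packet is what it adds to the best plan for the pending packets that arrived *before* it. Marginals sum to the value of the plan, they are unaffected by new arrivals, and they can only grow when another packet is removed. The *price* of a slot is the most that the slot has ever contributed to the plan. When a slot must be filled, we compare its price with the best available weight, discounted by $1/\phi$ times the packet's marginal. The analysis builds a feasible dual solution from these quantities. It requires one structural fact, which we call the witness property.

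We then prove the witness property for multi-speed packet scheduling, even when each step has its own cost function known in advance. We adapt the classical single-speed lower bound to show that $\phi$ is tight for each fixed cost function with $c(2)>2c(1)$. Finally, we allow values to decay, as long as newer packets lose value at least as quickly as older ones. The ratio 2 of [5] also holds for completely arbitrary edge weights. The witness property can fail there, and we do not claim the ratio $\phi$ in that setting.

### 1.1 Related Work

Single-speed packet scheduling was introduced by Hajek [11] and Kesselman *et al.* [13]. The deterministic lower bound $\phi$ appears in [11, 1, 4]. Englert and Westermann [7] obtained the ratio $1.828$, and Veselý, Chrobak, Jeż, and Sgall [19] closed the gap. Chin *et al.* [3] attain $e/(e-1)$ with randomization, and approach it deterministically when a large fixed number of packets can be sent per step. These results do not involve energy costs.

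For variable speeds, the closest work is [5]. Rajaraman, Vaze, and Reddy [15] also prove the ratio 2 for vertex locking, and Riedel [16] did so earlier for the closely related weighted request-server matching problem. Any algorithm for edge-weighted matching with free disposal [10] applies to vertex locking, since a slot can keep the heaviest edge assigned to it before it locks. Randomized algorithms for that problem obtain the fractions $0.5086$ [8], $0.5368$ [2], $0.556$ [12], and most recently $0.6$ [9] of the optimum. The last of these gives the ratio $5/3$ quoted above. The fraction $1-1/e$ is attainable for fractional assignments [10], but our packets are indivisible.

Several of our ingredients have earlier sources. The marginal value of an arriving packet and the value of a slot both appear in the analysis of [5]. Our prices generalize the levels of [7], whose algorithm also chooses between two packets by comparing a score with a level. Our first score is modeled on that of [19], which in effect measures a packet against all other pending packets, and not only the older ones. Unlike the algorithm of [19], ours never alters values or deadlines. Lemmas 1 and 2 are classical facts about assignment markets [17, 18, 6, 14], and we include their proofs for completeness.

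## 2 Matching with Vertex Locking to Maximize Weight

We call an algorithm $R$-competitive if $OPT\le R\cdot ALG$ on every input. We write $x^+=\max\{x,0\}$, and we repeatedly use the identity $1+1/\phi=\phi$. The following problem is from [5]. We omit tentative matches, since they do not affect the objective.

**Problem 1** (Matching with Vertex Locking). *We are given a finite set $B$ of slots, followed by a finite sequence of events. In an arrival event, a new node $a\in A$ reveals a weight $w_{as}\ge0$ for each unlocked slot $s$; its weight to each locked slot is zero. In a lock event, a slot $b$ locks, and we must permanently match it to an unmatched node that has arrived, or leave it empty. Every slot eventually locks. The goal is to maximize the weight of the matching.*

For $X\subseteq A$ and $S\subseteq B$, let $f(X,S)$ be the maximum weight of a matching between $X$ and $S$. Let $X_{<a}$ consist of the nodes of $X$ that arrived before $a$. For $a\in X$ and $s\in S$, define

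$$\Delta_a(X,S)=f(X_{<a}+a,S)-f(X_{<a},S),\qquad \rho_s(X,S)=f(X,S)-f(X,S-s).$$

We call $\Delta_a$ the *marginal* of $a$. Both quantities are non-negative, and the marginals telescope:

$$\sum_{a\in X}\Delta_a(X,S)=f(X,S).\tag{1}$$

An instance has the **witness property** if the following holds whenever a slot $b$ is about to lock. Let $U$ be the set of unlocked slots, including $b$, and let $X$ be any set of nodes that have arrived. If $\rho_b(X,U)>0$, then some $a\in X$ satisfies

$$w_{ab}\ \ge\ \rho_b(X,U)+\Delta_a(X,U-b).\tag{2}$$

This section gives a deterministic $\phi$-competitive algorithm for such instances.

The algorithm maintains the set $U$ of unlocked slots and the set $Q$ of *pending* nodes, which have arrived but are not yet matched. It also keeps a price $y_s$ for each slot, initially zero. Immediately before every event, it performs the update

$$y_s\leftarrow\max\{y_s,\ \rho_s(Q,U)\}\qquad\text{for all }s\in U.$$

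An arriving node is added to $Q$. When slot $b$ locks, the algorithm computes

$$m_b=\max_{a\in Q}\left(w_{ab}-\frac{\Delta_a(Q,U-b)}{\phi}\right)^+,$$

with $m_b=0$ if $Q$ is empty. It then applies one of three rules, breaking ties by arrival order.

1. If $m_b>y_b$, match $b$ to a node attaining $m_b$.
2. If $m_b\le y_b$ and $\rho_b(Q,U)>0$, match $b$ to a node $a\in Q$ maximizing $w_{ab}-\Delta_a(Q,U-b)$.
3. Otherwise, leave $b$ empty.

Finally, it removes $b$ from $U$ and removes the chosen node, if any, from $Q$.

We begin the analysis with the dual description of $f$. For a non-negative vector $z$ indexed by a set $S$ of slots, let

$$u_a(z)=\max_{s\in S}\,(w_{as}-z_s)^+,\qquad F_{X,S}(z)=\sum_{s\in S}z_s+\sum_{a\in X}u_a(z),$$

where $u_a(z)=0$ if $S$ is empty. Linear programming duality for bipartite matching states that $f(X,S)=\min_{z\ge0}F_{X,S}(z)$.

Suppose that $z$ is indexed by $S$ and $z'$ by $T$, and regard missing coordinates as $+\infty$. Their coordinatewise maximum $z\vee z'$ is then indexed by $S\cap T$, and their minimum $z\wedge z'$ by $S\cup T$. The new pair of vectors has the same total coordinate sum as the old pair. Moreover,

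$$u_a(z\wedge z')=\max\{u_a(z),u_a(z')\},\qquad u_a(z\vee z')\le\min\{u_a(z),u_a(z')\}.$$

Comparing the terms of each node gives, for all $X,Y\subseteq A$,

$$F_{X,S}(z)+F_{Y,T}(z')\ \ge\ F_{X\cup Y,\,S\cap T}(z\vee z')+F_{X\cap Y,\,S\cup T}(z\wedge z').\tag{3}$$

**Lemma 1.** *If $X\subseteq Y$, $T\subseteq S$, and $a\notin Y$, then $f(X+a,S)-f(X,S)\ge f(Y+a,T)-f(Y,T)$.*

*Proof.* Apply (3) to minimizers of $F_{X+a,S}$ and $F_{Y,T}$. This gives $f(X+a,S)+f(Y,T)\ge f(Y+a,T)+f(X,S)$. □

**Lemma 2.** *Let $\rho$ be the vector $(\rho_s(X,S))_{s\in S}$. Every non-negative $y$ indexed by $S$ satisfies $F_{X,S}(y\vee\rho)\le F_{X,S}(y)$.*

*Proof.* Write $F=F_{X,S}$. If $z$ minimizes $F$, then (3) gives

$$F(y\vee z)\le F(y)+F(z)-F(y\wedge z)\le F(y).$$

It therefore suffices to show that $\rho$ is a minimizer. The same inequality shows that the minimizers are closed under $\vee$.

Deleting coordinate $s$ from a minimizer $z$ shows that $f(X,S-s)\le f(X,S)-z_s$. Thus every minimizer satisfies $z\le\rho$.

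Now fix $s$, and add an auxiliary node with weight $\rho_s$ to $s$ and weight zero elsewhere. The optimum remains $f(X,S)$, because $\rho_s+f(X,S-s)=f(X,S)$. An optimum dual vector $z$ for the enlarged graph therefore satisfies $F(z)+(\rho_s-z_s)^+=f(X,S)$. Since $F(z)\ge f(X,S)$, this vector minimizes $F$ and has $z_s\ge\rho_s$. Taking the coordinatewise maximum of these vectors over all $s$ gives $\rho$. □

We now record some quantities for each slot $b$, evaluated when $b$ locks, after the price update and before anything is removed. Let $\rho_b=\rho_b(Q,U)$, and let $\bar y_b$ be the price of $b$. The update guarantees that $\rho_b\le\bar y_b$. If $b$ is matched to $a$, set

$$\nu_b=w_{ab},\qquad D_b=\Delta_a(Q,U-b),\qquad \sigma_b=u_a(y),$$

where $y$ is the current price vector on $U$, including $b$. If $b$ is left empty, set all three to zero. Thus $ALG=\sum_b\nu_b$.

**Lemma 3.** $\displaystyle\sum_{b\in B}(\bar y_b+\sigma_b)\le\sum_{b\in B}(\rho_b+D_b)$.

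*Proof.* Consider the duality gap $G=F_{Q,U}(y)-f(Q,U)$. It is zero at the start, when $Q$ is empty and $y=0$. It is also zero at the end, when $U$ is empty. By Lemma 2, a price update does not increase $G$.

When a node $a$ arrives, the first term of $G$ grows by $u_a(y)$. An optimum matching either omits $a$ or assigns it to some slot $s$, so the second term grows by

$$f(Q+a,U)-f(Q,U)=\max_{s\in U}\,(w_{as}-\rho_s(Q,U))^+.$$

This is at least $u_a(y)$, because the prices have just been updated. Hence arrivals do not increase $G$ either.

When $b$ locks, the first term falls by at least $\bar y_b+\sigma_b$. If $b$ is left empty, the second term falls by $\rho_b$. If $b$ is matched to $a$, the second term falls by

$$\rho_b+f(Q,U-b)-f(Q-a,U-b)\ \le\ \rho_b+D_b,$$

where we applied Lemma 1 to $Q_{<a}\subseteq Q-a$. In both cases the change in $G$ is at most $\rho_b+D_b-\bar y_b-\sigma_b$. The changes in $G$ sum to zero, which proves the lemma. □

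The next lemma pays for the edges that a node passes up while it waits.

**Lemma 4.** *There are numbers $\delta_a\ge0$ with $\sum_{a\in A}\delta_a=\sum_{b\in B}\rho_b$ such that the following holds. If $a$ is pending when a slot $s$ is about to lock, then at that moment*

$$\Delta_a(Q,U-s)\le\begin{cases}\delta_a+D_b&\text{if the algorithm eventually matches $a$ to $b$ (possibly $b=s$),}\\ \delta_a&\text{if it never matches $a$.}\end{cases}$$

*Proof.* Split each lock event into two operations: first the slot leaves $U$, and then the chosen node, if any, leaves $Q$. Follow the marginal $\Delta_a(Q,U)$ while $a$ is pending. Later arrivals do not change it. By Lemma 1, the removal of another node cannot decrease it, and the removal of a slot cannot increase it.

Let $\delta_a$ be its total decrease over all slot removals. By (1), the decreases caused by removing a slot $b$ sum to exactly $\rho_b$ over the pending nodes. Hence $\sum_a\delta_a=\sum_b\rho_b$.

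Just after $s$ is removed, the marginal of $a$ equals the left side of the claimed inequality. From then on it can fall by at most $\delta_a$. Its last value is $D_b$ if $a$ is matched to $b$. If $a$ is never matched, its last value is zero, since no slots remain at the end. □

**Theorem 1.** *On instances with the witness property, the algorithm is $\phi$-competitive.*

*Proof.* We construct a dual solution for the whole graph. Set $\beta_b=\max\{\bar y_b,m_b\}$ for each slot, and set

$$\alpha_a=\begin{cases}\delta_a/\phi+\max\{\sigma_b,\ D_b/\phi\}&\text{if the algorithm matches $a$ to $b$,}\\ \delta_a/\phi&\text{if it never matches $a$.}\end{cases}$$

These values are non-negative. To check feasibility, consider a pair with $w_{as}>0$, so that $a$ arrived before $s$ locked. If $a$ is pending when $s$ is about to lock, then the definition of $m_s$ and Lemma 4 give

$$w_{as}\le m_s+\Delta_a(Q,U-s)/\phi\le\beta_s+\alpha_a.$$

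Otherwise $a$ was matched to some slot $b$ while $s$ was still unlocked. Prices never fall, so $w_{as}\le\sigma_b+\bar y_s\le\alpha_a+\beta_s$.

Weak duality and the identity $\sum_a\delta_a=\sum_b\rho_b$ now yield

$$OPT\le\sum_{b}\Big[\frac{\rho_b}{\phi}+\bar y_b+\sigma_b+(m_b-\bar y_b)^++\Big(\frac{D_b}{\phi}-\sigma_b\Big)^+\Big].$$

Applying Lemma 3, we obtain $OPT\le\sum_bC_b$, where

$$C_b=\phi\rho_b+D_b+(m_b-\bar y_b)^++\Big(\frac{D_b}{\phi}-\sigma_b\Big)^+.$$

It remains to show that $C_b\le\phi\nu_b$ under each rule.

Under Rule 1, we have $\nu_b=m_b+D_b/\phi$ and $\rho_b\le\bar y_b<m_b$. Then $\sigma_b\ge\nu_b-\bar y_b>D_b/\phi$, so the last term of $C_b$ vanishes. Therefore

$$C_b\le(\phi-1)\bar y_b+m_b+D_b\le\phi m_b+D_b=\phi\nu_b.$$

Under Rule 2, the term $(m_b-\bar y_b)^+$ vanishes, and the witness property with $X=Q$ gives $\nu_b\ge\rho_b+D_b$. Therefore

$$C_b\le\phi\rho_b+D_b+D_b/\phi=\phi(\rho_b+D_b)\le\phi\nu_b.$$

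Under Rule 3, every term of $C_b$ is zero. Summing over the slots gives $OPT\le\phi\cdot ALG$. □

The witness property does not hold for all graphs. Suppose that one node has weight one to both $b$ and $s$, and a later node has weight one to $s$ only. If $b$ now locks, then $\rho_b=1$ and neither node satisfies (2). Packet scheduling excludes this example, because a packet that can be sent in a future slot can also be sent in the current one.

## 3 Multi-Speed Packet Scheduling to Maximize Profit

**Problem 2** (Multi-Speed Packet Scheduling). *For each time step $t$ we are given, in advance, a convex non-decreasing function $c_t:\{0,1,2,\dots\}\to[0,\infty]$ with $c_t(0)=0$. Sending $i$ packets in step $t$ costs $c_t(i)$. Packet $p$ is revealed at the start of step $r_p$, together with its deadline $d_p$ and value $v_p$. It may be sent at most once, in any step of its window $[r_p,d_p]$. The goal is to maximize the profit, defined as the value of the packets sent minus the total cost.*

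The model of [5] uses the same cost function in every step. Infinite costs express a maximum speed. In particular, $c_t(1)=0$ and $c_t(2)=\infty$ give the single-speed problem.

We use the reduction to matching from [5], taking some care to keep the graph finite. Packets that arrive in the same step are presented one at a time in any order. Let $n_t$ be the number of packets that have arrived by step $t$. For each step $t$ up to the last deadline, create a slot $(t,i)$ for every $1\le i\le n_t+1$ with $c_t(i)<\infty$. The slot $s=(t,i)$ has time $t(s)=t$ and cost $\kappa_s=c_t(i)-c_t(i-1)$. Set

$$w_{ps}=\begin{cases}(v_p-\kappa_s)^+&\text{if }r_p\le t(s)\le d_p,\\ 0&\text{otherwise.}\end{cases}$$

After the arrivals of step $t$, the slots of that step lock in order of increasing $i$. We send the packets that are matched to them.

Every schedule of finite cost gives a matching whose weight is at least its profit, by placing the packets of each step in the first slots of that step. Conversely, convexity implies that any $j$ slots of step $t$ have total cost at least $c_t(j)$. Thus a matching of positive-weight edges gives a schedule whose profit is at least its weight.

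The algorithm can run without knowing the future values of $n_t$. Suppose that $k$ packets have arrived, and consider a step whose slots have not begun to lock. A matching uses at most $k$ slots of this step, and we may move its packets to the cheapest available ones. These lie among the first $k+1$, even if one slot has been deleted. Hence slots with $i>k+1$ affect none of the values of $f$ that the algorithm computes, and their prices are still zero. The same holds for slots after the latest deadline seen so far. All other slots are known to exist. Each step therefore takes time polynomial in the number of packets and the length of the longest window.

**Lemma 5.** *The matching instances obtained from Problem 2 have the witness property.*

*Proof.* Let $b$ be about to lock, and let $X$ be a set of arrived packets with $\rho_b(X,U)>0$. Let $q$ be the earliest packet of $X$ such that $\rho_b(X_{<q}+q,U)\ge\rho_b(X,U)$, and put $Y=X_{<q}$. Since $\rho_b(\emptyset,U)=0$, this choice gives

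$$\rho_b(Y,U)<\rho_b(X,U)\le\rho_b(Y+q,U).\tag{4}$$

We show that $q$ satisfies (2).

Let $M$ be an optimum matching between $Y+q$ and $U$, and let $M'$ be an optimum matching between $Y$ and $U-b$. Choose both to use only edges of positive weight. As $M'$ does not cover $q$, the component of $q$ in their symmetric difference is a path $P$ starting at $q$, possibly with no edges. Exchanging the edges along $P$ gives matchings $N=M\triangle P$ and $N'=M'\triangle P$. They have the same total weight as $M$ and $M'$, and $N$ does not cover $q$.

If $P$ avoids $b$, then $N'$ does not cover $b$, and so

$$f(Y+q,U)+f(Y,U-b)=w(N)+w(N')\le f(Y,U)+f(Y+q,U-b).$$

This contradicts (4). Thus $P$ contains $b$, and it ends there because $M'$ does not cover $b$. Write the path as

$$q,\ s_1,\ p_1,\ s_2,\ \dots,\ s_k,\ p_k,\ s_{k+1}=b,\qquad k\ge0.$$

The edges $(p_i,s_i)$ belong to $M'$, and the other edges belong to $M$. The matching $N$ covers neither $q$ nor $b$, so $w(N)\le f(Y,U-b)$. It follows that

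$$\begin{aligned}\rho_b(Y+q,U)+\Delta_q(X,U-b)&=f(Y+q,U)-f(Y,U-b)\\ &\le w(M)-w(N)\\ &=w_{qs_1}+\sum_{i=1}^k\big(w_{p_is_{i+1}}-w_{p_is_i}\big).\end{aligned}\tag{5}$$

Every edge of $P$ has positive weight, so the last expression equals

$$v_q-\kappa_{s_1}+\sum_{i=1}^k(\kappa_{s_i}-\kappa_{s_{i+1}})=v_q-\kappa_b.$$

Packet $q$ has arrived and $s_1$ is unlocked, so $r_q\le t(b)\le t(s_1)\le d_q$. Therefore $v_q-\kappa_b\le w_{qb}$. Together with (4) and (5), this proves (2). □

**Theorem 2.** *Multi-Speed Packet Scheduling admits a deterministic $\phi$-competitive algorithm.*

*Proof.* Run the algorithm of Section 2 on the instance above. By Lemma 5 and Theorem 1, its matching has at least $1/\phi$ times the maximum weight, and the maximum weight is at least the optimum profit. Every edge it selects has positive weight, since $\nu_b\ge m_b>0$ under Rule 1 and $\nu_b\ge\rho_b>0$ under Rule 2. The profit of the resulting schedule is therefore at least the weight of its matching. □

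### 3.1 Lower Bound

Problem 2 contains the single-speed problem, so the ratio in Theorem 2 cannot be improved by a deterministic algorithm. In fact it is tight for each strictly convex cost function separately, including $c(i)=i^\alpha$ for every $\alpha>1$. When packet values are only slightly above $c(1)$, it never pays to send two packets in one step, and the construction of [11, 1, 4] applies. Appendix A gives the details.

**Theorem 3.** *Suppose that every step has the same cost function $c$, with $c(1)<\infty$ and $c(2)>2c(1)$. Then no deterministic algorithm has competitive ratio below $\phi$.*

Some such condition on $c$ is necessary. If $c$ is linear, it is optimal to send every profitable packet on arrival.

### 3.2 Decaying Values

We now let packet $p$ have value $v_p(t)$ when sent in step $t$, where the function $v_p$ is revealed on arrival. We say that *newer packets decay at least as quickly* if, whenever $p$ is presented before $q$ and both windows contain $t$ and $t+1$,

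$$v_p(t)-v_p(t+1)\le v_q(t)-v_q(t+1).\tag{6}$$

For example, (6) holds when $v_p(t)=v_p-h(t-r_p)$, where the base values $v_p$ are arbitrary and $h$ is a common concave penalty for delay. This includes a common linear penalty, as well as a common freshness bonus that decays exponentially with age. The next theorem is proved in Appendix B.

**Theorem 4.** *If newer packets decay at least as quickly, the algorithm is $\phi$-competitive for Problem 2 with time-dependent values.*

## References

[1] Nir Andelman, Yishay Mansour, and An Zhu. Competitive queueing policies for QoS switches. In *Proceedings of the 14th ACM-SIAM Symposium on Discrete Algorithms*, 2003.

[2] Guy Blanc and Moses Charikar. Multiway online correlated selection. In *Proceedings of the 62nd IEEE Symposium on Foundations of Computer Science*, 2021.

[3] Francis Y. L. Chin, Marek Chrobak, Stanley P. Y. Fung, Wojciech Jawor, Jiří Sgall, and Tomáš Tichý. Online competitive algorithms for maximizing weighted throughput of unit jobs. *Journal of Discrete Algorithms*, 4(2), 2006.

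[4] Francis Y. L. Chin and Stanley P. Y. Fung. Online scheduling with partial job values: Does timesharing or randomization help? *Algorithmica*, 37(3), 2003.

[5] Aaron Coté, Adam Meyerson, Alan Roytman, Michael Shindler, and Brian Tagiku. Energy-efficient online scheduling with deadlines. Technical Report UCLA-CSD-100029, 2010.

[6] Gabrielle Demange. Strategyproofness in the assignment market game. Manuscript, École Polytechnique, 1982.

[7] Matthias Englert and Matthias Westermann. Considering suppressed packets improves buffer management in QoS switches. In *Proceedings of the 18th ACM-SIAM Symposium on Discrete Algorithms*, 2007.

[8] Matthew Fahrbach, Zhiyi Huang, Runzhou Tao, and Morteza Zadimoghaddam. Edge-weighted online bipartite matching. *Journal of the ACM*, 69(6), 2022.

[9] Alireza Farhadi and Mohammad Hajiaghayi. A 0.6-competitive algorithm for edge-weighted online bipartite matching with free disposal. arXiv:2611.06896, 2026.

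[10] Jon Feldman, Nitish Korula, Vahab Mirrokni, S. Muthukrishnan, and Martin Pál. Online ad assignment with free disposal. In *Proceedings of the 5th Workshop on Internet and Network Economics*, 2009.

[11] Bruce Hajek. On the competitiveness of on-line scheduling of unit-length packets with hard deadlines in slotted time. In *Proceedings of the Conference on Information Sciences and Systems*, 2001.

[12] Zhiyi Huang, Kalen Patton, Peilin Yang, and Jiahao Zhao. Online correlated exponential clocks. arXiv:2611.11133, 2026.

[13] Alexander Kesselman, Zvi Lotker, Yishay Mansour, Boaz Patt-Shamir, Baruch Schieber, and Maxim Sviridenko. Buffer overflow management in QoS switches. In *Proceedings of the 33rd ACM Symposium on Theory of Computing*, 2001.

[14] Herman B. Leonard. Elicitation of honest preferences for the assignment of individuals to positions. *Journal of Political Economy*, 91(3), 1983.

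[15] Nived Rajaraman, Rahul Vaze, and Goonwanth Reddy. Not just age but age and quality of information. arXiv:1812.08617, 2018.

[16] Marco Riedel. Online request server matching. *Theoretical Computer Science*, 268(1), 2001.

[17] Lloyd S. Shapley. Complements and substitutes in the optimal assignment problem. *Naval Research Logistics Quarterly*, 9(1), 1962.

[18] Lloyd S. Shapley and Martin Shubik. The assignment game I: The core. *International Journal of Game Theory*, 1, 1971.

[19] Pavel Veselý, Marek Chrobak, Łukasz Jeż, and Jiří Sgall. A $\phi$-competitive algorithm for scheduling packets with deadlines. In *Proceedings of the 30th ACM-SIAM Symposium on Discrete Algorithms*, 2019. arXiv:1807.07177.

## A Proof of Theorem 3

Fix $\eta\in(0,1)$ and a large integer $n$. Let $x_t=(1-\eta)\phi^t+\eta\phi^{2t}$, an increasing sequence with $x_0=1$, and let $S_t=\sum_{j=0}^{t-1}x_j$. Choose $\epsilon>0$ with $\epsilon x_n\le c(2)-2c(1)$. A packet of *level* $x$ has value $c(1)+\epsilon x$, and we measure profit in units of $\epsilon$. Convexity gives $c(j)\ge jc(1)+(j-1)\epsilon x_n$ for $j\ge1$. When all levels are at most $x_n$, the profit of a step is therefore at most the largest level sent in it.

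In each step $t=0,\dots,n-1$, the adversary releases a packet of level $x_t$ with deadline $t$ and a packet of level $x_{t+1}$ with deadline $t+1$. If the algorithm sends the second of these in step $t$, the input ends. If this never happens, the adversary releases one last packet in step $n$, with level $x_n$ and deadline $n$.

Suppose that the input ends in step $t<n$. The algorithm earns at most $A_t=S_t+x_{t+1}$. An offline schedule can send the higher-level packet in each step before $t$, and then send both packets released in step $t$, one per step. It earns $O_t=S_t-1+2x_t+x_{t+1}$. Hence

$$O_t-\phi A_t=2x_t-1-\frac{S_t+x_{t+1}}{\phi}.$$

For a geometric sequence $x_t=g^t$, the right side equals

$$g^t\left(2-\frac g\phi-\frac1{\phi(g-1)}\right)+\frac1{\phi(g-1)}-1.$$

This is $0$ for $g=\phi$ and $-1/\phi$ for $g=\phi^2$. Our sequence is a convex combination of these two, so $O_t-\phi A_t=-\eta/\phi$. Since $A_t\ge1$, we obtain $O_t\ge(\phi-\eta)A_t$.

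If the input reaches step $n$, the algorithm earns at most $S_{n+1}$, while an offline schedule earns $S_{n+1}-1+x_n$. As $n$ grows, $(x_n-1)/S_{n+1}$ tends to $1-\phi^{-2}=1/\phi$. For large $n$, the ratio is again at least $\phi-\eta$. Since $\eta$ was arbitrary, the theorem follows. □

## B Proof of Theorem 4

Use the reduction of Section 3, with weight $(v_p(t(s))-\kappa_s)^+$ for slots in the window of $p$. Only the witness property needs a new argument, and the proof of Lemma 5 is unchanged through (5). Keep the notation of that proof, and write $t_i=t(s_i)$ and $g_i=v_{p_i}(t_{i+1})-v_{p_i}(t_i)$. The last expression in (5) now equals

$$v_q(t_1)-\kappa_b+\sum_{i=1}^kg_i.$$

As before, $t_{k+1}=t(b)$ lies in the window of $q$. The expression is therefore at most $w_{qb}$, provided that

$$\sum_{i=1}^kg_i\le v_q(t_{k+1})-v_q(t_1).\tag{7}$$

To prove (7), we cut the path into blocks. Start with $i=1$. While $i\le k$, let $j$ be the first index after $i$ with $t_j\le t_i$, form the block $i,\dots,j-1$, and continue from $j$. Such an index exists because no unlocked slot has an earlier time than $b$. Each block satisfies $t(b)\le t_j\le t_i\le t_1$ and $t_i\le t_{j-1}$.

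Fix a block, and let $p=p_{j-1}$. Both $p$ and $q$ have arrived by time $t(b)$, and their deadlines are at least $t_{j-1}$ and $t_1$ respectively. Thus both windows contain $[t_j,t_i]$.

Modify $M'$ by moving $p_h$ to $s_{h+1}$ for $i\le h\le j-2$, and moving $p$ to $s_i$. (If $j=i+1$, nothing changes.) The new matching uses the same slots, and every packet stays within its window. Each new edge has weight at least the packet's value minus the slot's cost, while the old edges have exactly this weight. The slot costs cancel, so the optimality of $M'$ gives

$$\sum_{h=i}^{j-2}g_h+v_p(t_i)-v_p(t_{j-1})\le0.$$

Adding $g_{j-1}=v_p(t_j)-v_p(t_{j-1})$ to both sides and rearranging, we find

$$\sum_{h=i}^{j-1}g_h\ \le\ v_p(t_j)-v_p(t_i)\ \le\ v_q(t_j)-v_q(t_i).$$

The second inequality is (6) summed over $t_j\le t<t_i$, which applies because $p\in Y$ was presented before $q$. The right sides telescope over the blocks and give (7). The witness property follows, and Theorem 1 completes the proof as it did for Theorem 2. □
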